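# Sharp Step-Size Conditions for the Exact and Inexact Bregman Proximal Gradient Algorithm

Claude

*Autonomous unpublished manuscript*

With a constant step, the Bregman proximal gradient algorithm (NoLips) minimizes $f+g$ as soon as the sum is convex, even if one of the terms is not. We ask how much the step $\lambda_n$ may vary. For arbitrary steps $\lambda_n\le\bar\lambda<1/L$, we compute the exact worst-case error and obtain a necessary and sufficient condition for convergence of the values. When both terms are weakly convex relative to the kernel, the condition is $\sum\lambda_ne^{-\ell_n}=\infty$, where $\ell_n$ is the length of the path $\lambda_1,\dots,\lambda_n$ in a hyperbolic metric. For the inexact algorithm $\varepsilon$-NoLips, the obstruction persists even when $g$ is convex and $f=0$. We also give one explicit convex problem in three variables on which every nonconstant periodic choice of steps in $(0,1/4]$ leads from an open set of starting points to a point that is not a minimizer.

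## 1. Introduction

This paper concerns the problem

$$\Psi^*:=\min\{\Psi(x):=f(x)+g(x):x\in\bar S\},\tag{1}$$

where $S\subset\mathbb R^d$ is open and convex, $g$ is differentiable on $S$, and $\Psi$ is convex. Given a convex function $h$ such that $Lh-g$ is convex, the NoLips algorithm of Bauschke, Bolte, and Teboulle [1] is

$$x^n=\operatorname*{argmin}_{u\in\bar S}\Big\{f(u)+\langle\nabla g(x^{n-1}),u\rangle+\frac1{\lambda_n}D_h(u,x^{n-1})\Big\}.\tag{2}$$

If $f$ and $g$ are both convex and $\lambda_n<1/L$, the error after $N$ iterations is $O(1/t_N)$, where $t_N=\lambda_1+\dots+\lambda_N$. The order of the steps plays no role in this bound, and adaptive implementations move the step up and down [2].

Kabbadj [3] rewrote (2) as

$$x^n=\operatorname*{argmin}_{u\in\bar S}\Big\{\Psi(u)+\frac1{\lambda_n}D_{h_n}(u,x^{n-1})\Big\},\qquad h_n:=h-\lambda_ng.\tag{3}$$

From this form he deduced that convexity of $\Psi$ is enough, and he built an inexact algorithm on it. In exchange, his steps must be constant, or nondecreasing when $g$ is convex. This looks like an artefact of the proof, since (3) is a descent method for a convex function whatever the steps are. We show that a restriction is really needed, and we determine exactly which sequences of steps are admissible.

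For a function $F$ differentiable at $x$, we write $D_F(u,x)=F(u)-F(x)-\langle\nabla F(x),u-x\rangle$. The $\varepsilon$-subdifferential is denoted by $\partial_\varepsilon$, and the order of symmetric matrices by $\preceq$.

## 2. Preliminary

*Definition 1.* A *kernel* is a function $h:\bar S\to\mathbb R$ such that:

- (i) $h$ is continuous and strictly convex on $\bar S$, is $C^1$ on $S$, and $\|\nabla h\|\to\infty$ at every boundary point of $S$;
- (ii) $D_h(\cdot,x)$ and $D_h(u,\cdot)$ have bounded level sets for $x\in S$ and $u\in\bar S$;
- (iii) for $x^n\in S$ and $u\in\bar S$, $x^n\to u$ if and only if $D_h(u,x^n)\to0$.

These are the Bregman functions of Legendre type used in [3]. The main example is the *entropy* $\sum_i(x_i\log x_i-x_i)$ on $\mathbb R^d_+$.

Throughout the paper, we fix

$$L>0,\qquad 0\le\rho\le L,\qquad 0\le\sigma\le\infty,\qquad 0<\lambda_n\le\bar\lambda<1/L.$$

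*Assumption 1.*

- (i) $h$ is a kernel.
- (ii) $g$ is continuous on $\bar S$ and $C^1$ on $S$, and $Lh-g$ is convex.
- (iii) $\Psi$, extended by $+\infty$ outside $\bar S$, is proper, lower semicontinuous, and convex. Its domain meets $S$, and it has a minimizer.
- (iv) $f+\rho h$ is convex. If $\sigma<\infty$, then $g+\sigma h$ is convex.

We denote this class of problems by $\mathcal P(\rho,\sigma)$. Since $f+Lh=\Psi+(Lh-g)$, condition (iv) is void for $\mathcal P(L,\infty)$. The value $\rho=0$ means that $f$ is convex, and $\sigma=0$ that $g$ is convex.

As in [1], we ask for differentiability of $g$ only on $S$, which allows Kullback–Leibler data terms. We call a problem *regular* if $g$ is $C^1$ on $\bar S$, as assumed in [3].

The identity $h_n=(1-\lambda_nL)h+\lambda_n(Lh-g)$ gives

$$D_{h_n}\ge(1-\bar\lambda L)D_h.\tag{4}$$

It also shows that $h_n$ is strictly convex and has no subgradient on the boundary of $S$ [4, Theorems 23.8 and 26.1]. Hence, for $x^{n-1}\in S$, problem (3) has a unique solution. It lies in $S$ and is characterized by

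$$\xi^n:=\frac{\nabla h_n(x^{n-1})-\nabla h_n(x^n)}{\lambda_n}\in\partial\Psi(x^n).\tag{5}$$

For this, $\Psi$ need not have a minimizer, provided it is bounded below. The three-point identity [5] reads

$$\lambda_n\langle\xi^n,x^n-u\rangle=D_{h_n}(u,x^{n-1})-D_{h_n}(u,x^n)-D_{h_n}(x^n,x^{n-1}).\tag{6}$$

*Definition 2* (see [3]). Let $0<\nu<1$. A sequence in $S$ is an *$\varepsilon$-NoLips sequence* if there are $\varepsilon_n\ge0$ such that the vectors $\xi^n$ defined in (5) satisfy

$$\xi^n\in\partial_{\varepsilon_n}\Psi(x^n),\qquad\lambda_n\varepsilon_n\le\nu D_{h_n}(x^n,x^{n-1}).\tag{7}$$

**Theorem 1** (see [3, Theorems 4 and 5]). *Consider a regular problem in $\mathcal P(L,\infty)$. Suppose that the steps are constant, or that $g$ is convex and the steps are nondecreasing. Then every $\varepsilon$-NoLips sequence converges to a minimizer, and $\Psi(x^N)-\Psi^*=O(1/t_N)$.*

Several other results are close to our question. Bayram [6] treated a convex sum with a weakly convex penalty, for the Euclidean kernel and a constant step. Nguyen [7] and Bùi and Combettes [8], following the variable metric theory of [9], allow varying kernels with $D_{h_{n+1}}\le(1+\eta_n)D_{h_n}$, $\sum\eta_n<\infty$, and $\inf\lambda_n>0$. For (3), these conditions hold when the steps have bounded variation and stay away from zero.

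On the negative side, Dragomir et al. [10] proved that the rate $1/(\lambda N)$ is tight in the convex case with a constant step. Chen, Li, and So [11] showed that Bregman methods can stay near a nonoptimal boundary point for any prescribed *finite* time. Orabona and Pál [12] showed that online mirror descent with varying steps can have linear regret, with losses chosen anew by an adversary at each round.

Our contribution consists of three points.

1. We find the exact worst-case error of NoLips on $\mathcal P(\rho,\sigma)$ for every sequence of steps (Theorem 2), and a necessary and sufficient condition for convergence (Theorem 3). The condition allows certain steps of unbounded variation. The upper bound is a weighted form of the telescoping argument of [3, 7, 8]; most of the work lies in the converse.
2. We find the corresponding condition for $\varepsilon$-NoLips (Theorem 4). It does not depend on $\rho$, so the inexact algorithm gains nothing from the convexity of $f$.
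3. We give a single elementary problem that defeats all nonconstant periodic steps in $(0,1/4]$ (Theorem 5).

## 3. Main Results

We set

$$r_n=\sup_{-\sigma\le s\le\rho}\frac{1-\lambda_{n+1}s}{1-\lambda_ns}=\max\Big\{\frac{1+\sigma\lambda_{n+1}}{1+\sigma\lambda_n},\frac{1-\rho\lambda_{n+1}}{1-\rho\lambda_n}\Big\}\ge1,\tag{8}$$

where the first quotient in the maximum means $\lambda_{n+1}/\lambda_n$ if $\sigma=\infty$. We then put

$$P_1=1,\qquad P_{n+1}=r_nP_n,\qquad W_N=W_N(\rho,\sigma)=\sum_{n=1}^N\frac{\lambda_n}{P_n}\quad(1\le N\le\infty).\tag{9}$$

**Proposition 1.** *For every problem in $\mathcal P(\rho,\sigma)$ and every $u\in\operatorname{dom}\Psi$, NoLips satisfies*

$$\Psi(x^N)-\Psi(u)\le\frac{D_{h_1}(u,x^0)}{W_N}.\tag{10}$$

*Proof.* Let $e=\Psi(u)-\Psi(x^n)-\langle\xi^n,u-x^n\rangle\ge0$. The function $\Psi-g+\rho h$ is convex, and its directional derivative at $x^n$ along $u-x^n$ is at least $\langle\xi^n-\nabla g(x^n)+\rho\nabla h(x^n),u-x^n\rangle$. Hence $e\ge D_g(u,x^n)-\rho D_h(u,x^n)$.

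Write $D_g(u,x^n)=sD_h(u,x^n)$ with $-\sigma\le s\le L$, and let $s'=\min\{s,\rho\}$. Then $e\ge(s-s')D_h(u,x^n)$, so

$$D_{h_n}(u,x^n)+\lambda_ne\ge(1-\lambda_ns')D_h(u,x^n)\ge\frac{1-\lambda_{n+1}s'}{r_n}D_h(u,x^n)\ge\frac{D_{h_{n+1}}(u,x^n)}{r_n}.$$

With (6), this gives

$$\frac{\lambda_n}{P_n}\big(\Psi(x^n)-\Psi(u)\big)\le\frac{D_{h_n}(u,x^{n-1})}{P_n}-\frac{D_{h_{n+1}}(u,x^n)}{P_{n+1}}.\tag{11}$$

By (3), the values $\Psi(x^n)$ are nonincreasing. Summing (11) proves (10). □

*Example 1.* Take the entropy on $\mathbb R^2_+$, $g=0$, $\Psi(x,y)=c|x-1|+|y-1|$ with $c>0$, and $x^0=(e^{-v_0},1)$. This problem is regular and belongs to every $\mathcal P(\rho,\sigma)$. We have $x^n=(e^{ct_n-v_0},1)$ as long as $ct_n<v_0$. If $\sum\lambda_n<\infty$ and $v_0$ is large, the iterates converge to a point other than the unique minimizer.

We now build problems in two variables $(x,y)$ on which (11) loses almost nothing. The variable $y$ serves as a clock. When it reads $y_n$, the function $g(\cdot,y_n)$ imitates $s_nh(\cdot,y_n)$ near $x=0$, where $s_n$ is extremal in (8). Until the end of Lemma 3, we assume that $\rho+\sigma>0$ and $t_n\to\infty$.

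**The parameters.** Fix $\gamma\in\mathbb R$ and $m>0$ with $[\gamma-m,\gamma+m]\subset[-\sigma,\rho]$. Fix also $\kappa>0$, $\alpha\in\{0,2\}$, an integer $j\ge1$, and $\delta>0$ with $\sqrt{3\delta}+\delta\le m$. For $n\ge1$, let

$$s_n=\begin{cases}\rho&\text{if }\lambda_{n+1}\le\lambda_n,\\-\sigma&\text{if }\lambda_{n+1}>\lambda_n\text{ and }\sigma<\infty,\\-(n+j)^2/\lambda_n&\text{if }\lambda_{n+1}>\lambda_n\text{ and }\sigma=\infty.\end{cases}$$

Let $\hat r_n=(1-\lambda_{n+1}s_n)/(1-\lambda_ns_n)$, and define $\hat P_n$ and $\hat W_N$ from $\hat r_n$ as in (9). In all cases $1\le\hat r_n\le r_n\le(1+(n+j)^{-2})\hat r_n$, so

$$\hat W_N\le e^{1/j}W_N.\tag{12}$$

**The clock.** Let $\psi(y)=(1+y)^{-1}+\alpha y$. For $y>0$ we have $0<\psi''(y)\le1/y$ and $(1+y)^{-2}\le|\psi'(y)|\le2$. Define $y_0=1$ and

$$\log y_n-\lambda_n\gamma\psi'(y_n)+\lambda_n\kappa\psi'(y_n)=\log y_{n-1}-\lambda_n\gamma\psi'(y_{n-1}).\tag{13}$$

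The map $\tau\mapsto\tau-\lambda_n\gamma\psi'(e^\tau)$ has derivative in $[1-\bar\lambda L,1+\bar\lambda|\gamma|]$, and $\psi'$ is increasing. So $y_n$ is well defined, and

$$\log y_{n-1}-\log y_n=\theta_n\lambda_n\psi'(y_n),\tag{14}$$

where $\theta_n$ stays between two positive constants. Thus $(y_n)$ is strictly monotone. Since $t_n\to\infty$, it has no limit in $(0,\infty)$. It decreases to $0$ if $\alpha=2$ and increases to $\infty$ if $\alpha=0$.

Fix a smooth $\beta:\mathbb R\to[0,1]$ supported in $[-1,1]$ with $\beta(0)=1$. For $n\ge1$, put

$$d_n=\tfrac13\min\{|y_n-y_{n-1}|,|y_{n+1}-y_n|\},\qquad\beta_n(y)=\beta\Big(\frac{y-y_n}{d_n}\Big).$$

The intervals $J_n=[y_n-d_n,y_n+d_n]$ are disjoint and do not contain $y_0$. Finally, let

$$\Delta_n=y_n\log\frac{y_n}{y_{n-1}}-y_n+y_{n-1}>0,\qquad M_n=(1+s_n^2)\Big(\frac1{\Delta_n}+\max_{J_n}\frac{\beta_n'^2+|\beta_n''|}{\psi''}\Big).$$

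If $\alpha=2$, then $\Delta_n\le y_{n-1}-y_n$, so $\sum\Delta_n\le1$.

**Lemma 1.** *Let $B\ge1$ and $b_n=B(1+t_n)$. There is a smooth, positive, nonincreasing function $q$ on $\mathbb R$, equal to $1$ on $(-\infty,0]$, such that*

$$e^{-b_n/2}q(b_n)M_n\le\delta\qquad(n\ge1).\tag{15}$$

*If $\inf_nn\lambda_n>0$, then $q\equiv1$ works for all sufficiently large $B$.*

*Proof.* The first claim holds because the $b_n$ are positive and increase strictly to $\infty$.

For the second, let $C$ denote constants independent of $n$ and $B$. By (14), $|\log y_n|\le Ct_n$ and $|y_n-y_{n-1}|\ge C^{-1}\lambda_ne^{-Ct_n}$. If $\lambda_n\ge a/n$ with $a>0$, then $n+1\le e^{t_n/a}$. Hence $1/\lambda_n$, $1/\lambda_{n+1}$, and $|s_n|$ are at most $Ce^{Ct_n}$. The same bound follows for $1/d_n$ and $\max_{J_n}1/\psi''$. It also holds for $1/\Delta_n$, because $\Delta_n\ge(y_n-y_{n-1})^2/(2\max\{y_n,y_{n-1}\})$. Therefore $M_n\le Ce^{Ct_n}$, which gives (15) for large $B$. □

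**The kernel.** Fix $B$ and $q$ satisfying (15). We parametrize $x>0$ by $v\in\mathbb R$ through the decreasing diffeomorphism

$$x=X(v)=\int_v^\infty e^{-\tau}q(\tau)\,d\tau,\qquad\bar x:=X(0).$$

Define $\phi$ by $\phi'(X(v))=-v$ and $\phi(0)=0$. This is possible because $\int_0^\infty ve^{-v}q(v)\,dv<\infty$. Then $\phi''(X(v))=e^v/q(v)$. We set

$$h(x,y)=\phi(x)+y\log y-y\qquad\text{on }\bar S=\mathbb R^2_+.$$

As $x\to0$, we have $\phi'(x)\to-\infty$ and $x\phi'(x)\to0$. For $x\ge\bar x$, we have $\phi'(x)=\log(x-\bar x+1)$. Also, $D_\phi(u,\cdot)$ is strictly monotone on each side of $u$. These facts show that $h$ is a kernel. If $q\equiv1$, it is the entropy.

**The smooth term.** Let $\omega(v)=1/\cosh(v/2)$, so that $\int_0^\infty\omega=\pi$. Define $H$ and $\Gamma$ by

$$H(\bar x)=0,\qquad H'(X(v))=-\int_0^v\omega,\qquad\Gamma(x,y)=H(x)+\psi(y).$$

Then $H''=\omega\phi''$. The function $H$ is strictly convex, $\pi$-Lipschitz, and $C^1$ on $[0,\infty)$, and it is minimal at $\bar x$. Moreover $0\prec\nabla^2\Gamma\preceq\nabla^2h$.

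Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, and let $\chi_n(v)=\chi(v-b_n)$. Define

$$G_n(\bar x)=0,\qquad G_n'(X(v))=-s_n\int_0^v\chi_n(1-\omega),$$

$$g(x,y)=\gamma\Gamma(x,y)+\sum_{n\ge1}\beta_n(y)G_n(x).\tag{16}$$

**Lemma 2.** *The function $G_n$ has the sign of $s_n$, and $|G_n|\le\delta\Delta_n$. Moreover*

$$\nabla^2(\beta_nG_n)=s_nZ_n+R_n,\qquad0\preceq Z_n\preceq\nabla^2(h-\Gamma),\qquad\pm R_n\preceq m\nabla^2\Gamma.\tag{17}$$

*Consequently, if $\Psi$ is continuous and convex on $\bar S$ and has a minimizer, the problem with $f=\Psi-g$ belongs to $\mathcal P(\rho,\sigma)$.*

*Proof.* The function $G_n$ vanishes for $v\le b_n$, and its sign is clear from the definition. For $v\ge b_n$ we have $|G_n'|\le|s_n|(v-b_n)$ and $\omega(v)\ge e^{-v/2}$. Using (15) and $\max_{\tau\ge0}\tau^2e^{-\tau/2}<3$, we get

$$|G_n|\le|s_n|\int_{b_n}^\infty(v-b_n)e^{-v}q(v)\,dv\le\frac{|s_n|\delta}{M_n},\qquad\frac{G_n'^2}{H''}\le s_n^2(v-b_n)^2e^{-v/2}q(b_n)\le\frac{3s_n^2\delta}{M_n}.$$

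By the definition of $M_n$, it follows that

$$|G_n|\le\delta\Delta_n,\qquad|\beta_n''G_n|\le\delta\psi'',\qquad(\beta_n'G_n')^2\le3\delta H''\psi''.$$

Since $\sqrt{3\delta}+\delta\le m$, (17) holds with

$$Z_n=\begin{pmatrix}\beta_n\chi_n(\phi''-H'')&0\\0&0\end{pmatrix},\qquad R_n=\begin{pmatrix}0&\beta_n'G_n'\\\beta_n'G_n'&\beta_n''G_n\end{pmatrix}.$$

The sum in (16) is locally finite on $S$. On $\bar S$, it is locally finite if $\alpha=0$ and uniformly convergent if $\alpha=2$. So $g$ is smooth on $S$ and continuous on $\bar S$.

For $y\in J_n$,

$$\nabla^2g=(\gamma\nabla^2\Gamma+R_n)+s_nZ_n\preceq\rho\nabla^2\Gamma+\rho\nabla^2(h-\Gamma)=\rho\nabla^2h.$$

Likewise $\nabla^2g\succeq-\sigma\nabla^2h$ if $\sigma<\infty$. Elsewhere $\nabla^2g=\gamma\nabla^2\Gamma$, and the same bounds hold. Thus $Lh-g$ and $f+\rho h=\Psi+(\rho h-g)$ are convex, and so is $g+\sigma h$ when $\sigma<\infty$. □

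**Lemma 3.** *There is a constant $K$ with the following property. Let $\Psi(x,y)=A(x)+\kappa\psi(y)$, where $A$ is convex, bounded below, and $c$-Lipschitz. The NoLips iterates from $x^0=(X(v_0),1)$ have the form $x^n=(X(v_n),y_n)$. If*

$$v_0\ge(c+K)\hat W_N+K,\tag{18}$$

*then $v_n\ge B\min\{1+t_n,\hat P_n\}$ for $1\le n\le N$. The constant $K$ does not depend on $A$, $c$, $v_0$, or $N$.*

*Proof.* Since $\beta_n(y_n)=1$ and $\beta_n'(y_n)=0$, we have $\nabla g(X(v),y_n)=(-k_n(v),\gamma\psi'(y_n))$, where

$$k_0(v)=\gamma\int_0^v\omega,\qquad k_n(v)=k_0(v)+s_n\int_0^v\chi_n(1-\omega).$$

For points of the stated form, the second coordinate of (5) is (13). The first is

$$v_n-\lambda_nk_n(v_n)\in v_{n-1}-\lambda_nk_{n-1}(v_{n-1})+\lambda_n\partial A(X(v_n)).\tag{19}$$

As $k_n'\le\rho$, the map $v\mapsto v-\lambda_nk_n(v)$ is an increasing bijection of $\mathbb R$ that fixes $0$. The graph of $v\mapsto-\partial A(X(v))$ is maximal monotone with bounded range. So (19) has a solution, and by uniqueness it gives the NoLips iterate.

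Put $V_n=v_n-\lambda_nk_n(v_n)$ and $U_n=v_n-\lambda_{n+1}k_n(v_n)$. Then (19) gives $V_n\ge U_{n-1}-c\lambda_n$. Direct computation shows that

$$U_n-\hat r_nV_n=\frac{\lambda_n-\lambda_{n+1}}{1-\lambda_ns_n}\big(k_n(v_n)-s_nv_n\big),\qquad\hat r_n-1=\frac{|\lambda_n-\lambda_{n+1}|\,|s_n|}{1-\lambda_ns_n}.$$

For $v\ge0$,

$$|k_n(v)-s_nv|\le\pi|\gamma|+|s_n|(b_n+1+\pi)\le\pi|\gamma|+6|s_n|b_n.$$

Let $C_0=\pi|\gamma|/(1-\bar\lambda L)$. We obtain $V_1\ge v_0-(c+C_0)\lambda_1$ and, whenever $v_n\ge0$,

$$\frac{V_{n+1}}{\hat P_{n+1}}\ge\frac{V_n}{\hat P_n}-6b_n\Big(\frac1{\hat P_n}-\frac1{\hat P_{n+1}}\Big)-C_0\frac{\lambda_n}{\hat P_n}-(c+C_0)\frac{\lambda_{n+1}}{\hat P_{n+1}}.$$

Since $b_i-b_{i-1}=B\lambda_i$, summation by parts gives

$$\sum_{i=1}^{n-1}b_i\Big(\frac1{\hat P_i}-\frac1{\hat P_{i+1}}\Big)\le B(1+\hat W_n).$$

Therefore, if $v_1,\dots,v_{n-1}\ge0$,

$$V_n/\hat P_n\ge v_0-6B-(c+2C_0+6B)\hat W_n.\tag{20}$$

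Take $K=2C_0+B(7+\bar\lambda|\gamma|)$. For $n\le N$, (18) and (20) give $V_n\ge(1+\bar\lambda|\gamma|)B\hat P_n>0$, and hence $v_n>0$. By induction, this holds for every $n\le N$.

Finally, either $v_n\ge b_n=B(1+t_n)$, or $0<v_n<b_n$. In the second case $k_n(v_n)=k_0(v_n)$, so $V_n\le(1+\bar\lambda|\gamma|)v_n$ and $v_n\ge B\hat P_n$. □

**Theorem 2** (exact worst case). *For all $\lambda_1,\dots,\lambda_N\in(0,\bar\lambda]$, NoLips satisfies*

$$\sup\frac{\Psi(x^N)-\Psi^*}{D_{h_1}(x^*,x^0)}=\frac1{W_N(\rho,\sigma)}.\tag{21}$$

*The supremum is over problems in $\mathcal P(\rho,\sigma)$, minimizers $x^*$, and starting points $x^0\in S\setminus\{x^*\}$. It is unchanged if $h$ is required to be the entropy on $\mathbb R^2_+$.*

*Proof.* Proposition 1 gives the upper bound. If $\rho=\sigma=0$, then $W_N=t_N$, and Example 1 with $v_0=ct_N+\sqrt c$ and $c\to\infty$ gives the lower bound.

Otherwise, put $\lambda_n=\lambda_N$ for $n>N$, and use the construction with $\alpha=2$ and $q\equiv1$. Let $\Psi=c|x-1|+\kappa\psi(y)$, whose minimizer is $x^*=(1,0)$, and choose $v_0$ with equality in (18). By Lemma 3, $v_N\ge B$, so $\Psi(x^N)-\Psi^*\ge c(1-e^{-B})$.

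The function $g$ does not depend on $c$, and both $g$ and $\nabla g$ are bounded on $(0,1]\times\{1\}$. Hence, as $c\to\infty$,

$$D_{h_1}(x^*,x^0)=v_0+O(1)=c\hat W_N+O(1).$$

By (12), the supremum is at least $(1-e^{-B})e^{-1/j}/W_N$. We let $B\to\infty$ and then $j\to\infty$. □

Theorem 2 allows a different problem for each $N$. The next theorem shows that, when $W_\infty<\infty$, a single run fails forever.

**Theorem 3** (convergence criterion). *For a given sequence of steps, the following are equivalent.*

- (i) *$W_\infty(\rho,\sigma)=\infty$.*
- (ii) *For every problem in $\mathcal P(\rho,\sigma)$ and every $x^0\in S$, NoLips satisfies $\Psi(x^n)\to\Psi^*$.*
- (iii) *The same holds for every regular problem in $\mathcal P(\rho,\sigma)$.*
- (iv) *For every problem in $\mathcal P(\rho,\sigma)$ with a unique minimizer, every NoLips sequence converges to it.*

*If $\inf_nn\lambda_n>0$, the equivalence remains true when* (ii)–(iv) *are restricted to the entropy on $\mathbb R^2_+$.*

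*Proof.* Proposition 1 shows that (i) implies (ii), and (ii) contains (iii). A lower semicontinuous convex function with a unique minimizer has bounded level sets, so (ii) implies (iv).

Now let $W_\infty<\infty$. We must refute (iii) and (iv). If $\sum\lambda_n<\infty$, Example 1 does so. Otherwise $t_n\to\infty$, which forces $\rho+\sigma>0$. We use the construction, with $q\equiv1$ if $\inf n\lambda_n>0$. By (12), $\hat W_\infty<\infty$, so the nondecreasing sequence $\hat P_n$ tends to $\infty$. Apply Lemma 3 to the objective $\kappa\Gamma$, with $v_0=(\kappa\pi+K)\hat W_\infty+K$. It gives

$$v_n\ge B\quad(n\ge1),\qquad v_n\to\infty.\tag{22}$$

For $\alpha=2$, the iterates converge to $(0,0)$, whereas the unique minimizer of $\kappa\Gamma$ is $(\bar x,0)$. This refutes (iv).

For $\alpha=0$, we make two changes that preserve (5) along the sequence just obtained.

First, let $a=H(X(B))/2>0$ and take $\Psi=\kappa\max\{\Gamma,a\}$. Its minimum $\kappa a$ is attained at $(\bar x,y)$ for large $y$. By (22), $\Gamma(x^n)>2a$ for $n\ge1$, so $\Psi=\kappa\Gamma$ near these iterates.

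Second, replace $\chi_n(v)$ by $\chi_n(v)\chi(v_n+1-v)$. This does not change any $\nabla g(x^n)$. Lemma 2 remains true, since its proof uses only that $0\le\chi_n\le1$ and that $\chi_n=0$ on $(-\infty,b_n]$. Each $G_n$ is now affine near $0$, and (16) is locally finite on $\bar S$, so $g$ is $C^1$ on $\bar S$.

The new problem is regular, and $\Psi(x^n)-\Psi^*>\kappa a$ for all $n\ge1$. This refutes (iii). □

**Corollary 1.** *Let $\sigma<\infty$, and put*

$$\Lambda(\lambda)=\frac12\log\frac{1+\sigma\lambda}{1-\rho\lambda},\qquad\ell_n=\sum_{i=1}^{n-1}|\Lambda(\lambda_{i+1})-\Lambda(\lambda_i)|.$$

*Then the conditions of Theorem 3 hold if and only if*

$$\sum_{n\ge1}\lambda_ne^{-\ell_n}=\infty.\tag{23}$$

*Proof.* Apply $\max\{a,b\}=(a+b+|a-b|)/2$ to the logarithms of the two quotients in (8), and sum. This gives

$$P_n=e^{\ell_n}\sqrt{\frac{(1+\sigma\lambda_n)(1-\rho\lambda_n)}{(1+\sigma\lambda_1)(1-\rho\lambda_1)}}.$$

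The square root stays between two positive constants. □

*Remark 1.* When $\rho+\sigma>0$, the number $\ell_n$ is the length of the path $\lambda_1,\dots,\lambda_n$ in the hyperbolic (Hilbert) metric of the interval $(-1/\sigma,1/\rho)$. This metric reflects a symmetry of the algorithm. Moving $\gamma h$ from $g$ to $f$ and replacing $\lambda_n$ by $\lambda_n/(1-\gamma\lambda_n)$ changes neither the iterates nor $\ell_n$.

*Example 2.*

- (i) For monotone steps, $P_n$ is bounded, even when $\sigma=\infty$. The rate $O(1/t_N)$ therefore holds for both increasing and decreasing steps, with neither $f$ nor $g$ convex.
- (ii) If $\rho+\sigma>0$, then $P_n$ grows geometrically for every nonconstant periodic sequence. No such sequence is admissible, however small its terms and their differences.
- (iii) Let $\sigma<\infty$, $0<\lambda<\bar\lambda$, and $\lambda_n=\lambda+(-1)^na/n$ for large $n$. Then $\ell_n=\zeta\log n+O(1)$, where
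$$\zeta=\frac{|a|(\rho+\sigma)}{(1+\sigma\lambda)(1-\rho\lambda)}.$$
The worst-case error has exact order $N^{\zeta-1}$ if $\zeta<1$, and $1/\log N$ if $\zeta=1$. If $\zeta>1$, NoLips can converge to a nonoptimal point, although its steps converge to $\lambda$.

## 4. Analysis of the $\varepsilon$-NoLips Algorithm

In Proposition 1, the convexity of $f+\rho h$ was used through an exact subgradient. We show that this information is lost under (7), however small $\nu$ is.

**Proposition 2.** *For every problem in $\mathcal P(\rho,\sigma)$ and every minimizer $x^*$, every $\varepsilon$-NoLips sequence satisfies*

$$\Psi(x^N)-\Psi^*\le\frac{D_{h_1}(x^*,x^0)}{W_N(L,\sigma)}.$$

*Proof.* By (6) and (7),

$$\lambda_n(\Psi(x^n)-\Psi(u))\le D_{h_n}(u,x^{n-1})-D_{h_n}(u,x^n)-(1-\nu)D_{h_n}(x^n,x^{n-1}).\tag{24}$$

Taking $u=x^{n-1}$ shows that the values are nonincreasing. Since $D_g/D_h\in[-\sigma,L]$ off the diagonal, we have $D_{h_{n+1}}\le r_nD_{h_n}$, where $r_n$ is computed with $\rho=L$. So (11) holds with these weights, and we sum it. □

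**Theorem 4.** *Fix $\nu\in(0,1)$. All $\varepsilon$-NoLips sequences of all problems in $\mathcal P(\rho,\sigma)$ satisfy $\Psi(x^n)\to\Psi^*$ if and only if $W_\infty(L,\sigma)=\infty$.*

*More precisely, suppose that $t_n\to\infty$ and $W_\infty(L,\sigma)<\infty$. Then there are a problem in $\mathcal P(0,\sigma)$ and an $\varepsilon$-NoLips sequence that converges to a nonoptimal point, with $\sum\varepsilon_n$ below any prescribed positive bound. One can take $f=0$ if $\sigma=0$, and the entropy on $\mathbb R^2_+$ if $\inf n\lambda_n>0$.*

*Proof.* By Proposition 2 and Example 1, and since $\mathcal P(0,\sigma)\subset\mathcal P(\rho,\sigma)$, it suffices to prove the second part.

Carry out the construction of Section 3 for the pair $(L,\sigma)$, with $\alpha=2$ and with $\delta$ so small that $\bar\lambda\delta\le\nu(1-\bar\lambda L)$. If $\sigma=0$, choose $\kappa=\gamma=m=L/2$. Otherwise choose $\kappa=m+|\gamma|$. The proof of Theorem 3 provides a sequence $x^n\to(0,0)$ with $\xi^n=\kappa\nabla\Gamma(x^n)$. We keep $g$, $h$, and this sequence, but take

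$$\Psi=\kappa\Gamma+\sum_{s_n>0}\beta_nG_n,\qquad f=\Psi-g=(\kappa-\gamma)\Gamma-\sum_{s_n<0}\beta_nG_n.$$

By (17), $\Psi$ is convex, because $\kappa\ge m$. If $\sigma=0$, then $f=0$. Otherwise $\kappa-\gamma\ge m$, and (17) shows that $f$ is convex.

By Lemma 2, $\Psi\ge\kappa\Gamma$, with equality on $\{y=0\}$. Hence $(\bar x,0)$ is the unique minimizer of $\Psi$, and the problem belongs to $\mathcal P(0,\sigma)$.

Put $\varepsilon_n=\delta\Delta_n$. Lemma 2 gives $\Psi(x^n)\le\kappa\Gamma(x^n)+\varepsilon_n$. For every $u\in\bar S$, therefore,

$$\Psi(u)\ge\kappa\Gamma(x^n)+\langle\xi^n,u-x^n\rangle\ge\Psi(x^n)+\langle\xi^n,u-x^n\rangle-\varepsilon_n.$$

By (4), we also have $\lambda_n\varepsilon_n\le\nu(1-\bar\lambda L)\Delta_n\le\nu D_{h_n}(x^n,x^{n-1})$. Thus (7) holds, and $\sum\varepsilon_n\le\delta$. □

*Remark 2.* Suppose that $f=0$, $g$ is convex, and the steps alternate between two distinct values. Then NoLips always has error $O(1/N)$, while $\varepsilon$-NoLips can converge to a nonoptimal point for every $\nu\in(0,1)$. So Theorem 1 needs a restriction on the steps even for fully convex problems.

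In the proof of Theorem 3, the counterexample with bounded iterates is not regular, and the regular one has unbounded iterates. This is unavoidable when $t_n\to\infty$.

**Proposition 3.** *Let $t_n\to\infty$. If an $\varepsilon$-NoLips sequence is bounded and $\nabla g$ is uniformly continuous on $\{x^n:n\ge0\}$, then $\Psi(x^n)\to\Psi^*$.*

*Proof.* Taking $u=x^{n-1}$ in (24) for $n\ge2$ gives $\sum D_{h_n}(x^n,x^{n-1})<\infty$. Hence $\sum\lambda_n\varepsilon_n<\infty$ and $D_h(x^n,x^{n-1})\to0$. Convexity gives

$$D_h(u,x)\ge h(u)+h(x)-2h\big((u+x)/2\big).$$

Since $h$ is continuous and strictly convex and the sequence is bounded, it follows that $x^n-x^{n-1}\to0$. So $\nabla g(x^n)-\nabla g(x^{n-1})\to0$.

Now use (7) and the three-point identity for $h$. For a minimizer $x^*$,

$$\lambda_n(\Psi(x^n)-\Psi^*)\le D_h(x^*,x^{n-1})-D_h(x^*,x^n)+\lambda_n\varepsilon_n+\lambda_n\langle\nabla g(x^n)-\nabla g(x^{n-1}),x^n-x^*\rangle.$$

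The last term is $o(\lambda_n)$. We sum, divide by $t_N$, and use the monotonicity of the values. □

## 5. Application to an Explicit Problem on the Nonnegative Orthant

The function (16) is tailored to the steps. We now give a problem that does not depend on them. The auxiliary notation of this section is independent of Section 3.

Let $h$ be the entropy on $\mathbb R^3_+$, and consider

$$\Psi(x,y,z)=|x-1|+\sqrt{y^2+z^2},\tag{25}$$

whose unique minimizer is $(1,0,0)$. We split it by setting

$$g_0=z\log z-z+\frac{xy}{y+z}\log\frac{x}{x+y+z},\qquad g=g_0+\gamma h,\qquad f=\Psi-g,\tag{26}$$

with $\gamma\in\{1,-3\}$. We use the variables

$$w=y+z,\qquad p=\frac yw,\qquad\tau=\frac x{x+w},\qquad v=\log\frac wx,\qquad E(x,w)=x\log\tau.$$

The last term of $g_0$ is $pE$. Since $|E|\le w$, it extends continuously to $\mathbb R^3_+$. Also $E_x=\log\tau+1-\tau$ and $E_w=-\tau$.

**Lemma 4.** *We have $-\frac12\nabla^2h\preceq\nabla^2g_0\preceq\frac52\nabla^2h$. Thus $L=7/2$ is admissible for both splittings. For $\gamma=1$ the term $g$ is convex, and for $\gamma=-3$ the term $f$ is convex.*

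*Proof.* Let dots denote derivatives along a straight line, and put $T=(\dot x^2/x+\dot w^2/w)^{1/2}$ and $\eta=\dot x-x\dot w/w$. Then

$$\ddot h=T^2+\frac{w\dot p^2}{p(1-p)}\ge T^2+4w\dot p^2.$$

The Cauchy–Schwarz inequality gives

$$\eta^2\le\frac{x}{1-\tau}T^2=\frac{w\tau}{(1-\tau)^2}T^2.$$

From $\ddot p=-2\dot p\dot w/w$ and $E=xE_x+wE_w$, the second derivative of $pE$ equals

$$p(1-\tau)^2\frac{\eta^2}x+2E_x\,\dot p\,\eta.$$

The first term lies in $[0,T^2]$. Since $|E_x|\le\log(1/\tau)\le(1-\tau)/\sqrt\tau$, the second has absolute value at most $2\sqrt w|\dot p|T\le\ddot h/2$. Finally, $z\log z-z$ contributes a number in $[0,\ddot h]$. □

**Theorem 5.** *Let $0<a\le\lambda_n\le1/4$, and suppose that*

$$\frac{Q_N}{\log N}\longrightarrow\infty,\qquad\text{where }Q_N=\sum_{n=2}^N(\lambda_n-\lambda_{n-1})^2.\tag{27}$$

*For either splitting in* (26)*, there is $\delta>0$ such that NoLips converges to the nonoptimal point $(0,0,0)$ from every starting point in $S$ with*

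$$1/3<y_0/z_0<3,\qquad x_0<\delta(y_0+z_0).$$

*Proof.* Put $\mu_n=\lambda_n/(1-\gamma\lambda_n)\in[a/2,1/3]$. Then $\lambda_n^{-1}D_{h-\lambda_ng}=\mu_n^{-1}D_{h-\mu_ng_0}$. A subscript $n$ denotes evaluation at $x^n$, and $\Delta F=F_n-F_{n-1}$. All implied constants depend only on $a$.

With $R=\sqrt{y^2+z^2}$, condition (5) gives

$$\begin{aligned}\Delta\log x&=\mu_n\Delta(pE_x)+O(1),\\ \Delta\log y&=-\mu_ny_n/R_n+\mu_n\Delta\partial_y(pE),\\(1-\mu_n)\Delta\log z&=-\mu_nz_n/R_n+\mu_n\Delta\partial_z(pE).\end{aligned}\tag{28}$$

Both $|\partial_y(pE)|$ and $|\partial_z(pE)|$ are at most

$$|E|/w+\tau=e^{-v}\log(1+e^v)+(1+e^v)^{-1}.$$

This is at most $2$ everywhere, and is $O(1/v)$ for $v\ge1$. In particular $\Delta\log w=O(1)$. Since $E_x=-v^++O(1)$, where $v^+=\max\{v,0\}$, we obtain

$$v_n-\mu_np_nv_n^+=v_{n-1}-\mu_np_{n-1}v_{n-1}^++O(1).\tag{29}$$

*One iteration.* Suppose that $p_{n-1}\in[1/4,3/4]$ and $v_{n-1}\ge\bar v$, where $\bar v$ is a sufficiently large constant depending on $a$. Then (29) gives $v_n\ge v_{n-1}/2$ and

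$$\Delta\log v=\int_{p_{n-1}}^{p_n}\frac{\mu_n\,dp}{1-\mu_np}+O(1/v_{n-1}).\tag{30}$$

Let $\bar p_n=1/(2-\mu_n)\in[1/2,3/5]$ and $e_n=\bar p_n-p_n$. The last two lines of (28) give

$$\Delta\log\frac p{1-p}=\theta_ne_n+O(1/v_{n-1}),\qquad\theta_n=\frac{\mu_n(2-\mu_n)w_n}{(1-\mu_n)R_n}\in[a,2].$$

If $p_n>3/4$, the left side is positive and, for $\bar v$ large, the right side is negative. The case $p_n<1/4$ is excluded in the same way. So $p_n\in[1/4,3/4]$, and the mean value theorem gives

$$\Delta p=\theta_n'e_n+O(1/v_{n-1}),\qquad\theta_n'\in[a/6,1].\tag{31}$$

On $[1/4,3/4]^2$, define

$$F(s,p)=\frac{2s-1}{s+p-2sp}.$$

Then $\partial_sF=(s+p-2sp)^{-2}\in[1,8]$. The integrand in (30) is $F(\bar p_n,p)$, which we write as

$$F(p,p)+\big[F(p_n,p)-F(p,p)\big]+\big[F(\bar p_n,p)-F(p_n,p)\big].$$

The first term is the derivative of $\Phi(p)=-\frac12\log(p(1-p))$. The second has a nonnegative integral from $p_{n-1}$ to $p_n$, whichever endpoint is larger. The integral of the third is $\zeta_ne_n\Delta p$ for some $\zeta_n\in[1,8]$. By (31), therefore,

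$$\Delta\log v\ge\Delta\Phi+\frac a6e_n^2-O(1/v_{n-1}).\tag{32}$$

*Summation.* We have $|\lambda_n-\lambda_{n-1}|=O(|\bar p_n-\bar p_{n-1}|)$ and $\bar p_n-\bar p_{n-1}=e_n-e_{n-1}+\Delta p$. Hence (31) gives

$$(\lambda_n-\lambda_{n-1})^2=O(e_n^2+e_{n-1}^2+1/v_{n-1})\qquad(n\ge2).$$

The function $\Phi$ is bounded on $[1/4,3/4]$, and $p_0$ lies in this interval. Summing (32), we find constants $c,C>0$ such that, whenever $v_0,\dots,v_{N-1}\ge\bar v$,

$$\log v_N\ge\log v_0+cQ_N-C-C\sum_{n=0}^{N-1}\frac1{v_n}.\tag{33}$$

Put $Q_0=Q_1=0$. By (27), $Z:=\sum_{n\ge0}e^{-cQ_n}<\infty$. Choose $\delta$ so small that every admitted starting point has $v_0\ge e^{C+1}\max\{\bar v,CZ\}$. We claim that

$$v_n\ge v_0e^{cQ_n-C-1}\qquad(n\ge0).$$

This is clear for $n=0$. If it holds for $n<N$, then $v_n\ge\bar v$ for these $n$, and $C\sum_{n<N}1/v_n\le1$. So (33) gives it for $N$.

Thus $v_n\to\infty$. Since $y_n/R_n\ge1/4$ and $z_n/R_n\ge1/4$, (28) shows that $\Delta\log y$ and $\Delta\log z$ are at most $-a/8+o(1)$. Hence $y_n,z_n\to0$, and $x_n=w_ne^{-v_n}\to0$. □

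*Remark 3.* Condition (27) holds for every nonconstant periodic sequence. It also holds almost surely for independent steps with a common nondegenerate distribution on $[a,1/4]$. The convergence to the wrong point is geometric. On the same problem, every constant step in $(0,1/4]$ leads to the minimizer from every starting point in $S$, by Theorem 3.

## 6. Conclusion

For steps $\lambda_n\le\bar\lambda<1/L$, convergence of the values on all problems of a class is equivalent to the following conditions.

| Convexity assumed | NoLips | $\varepsilon$-NoLips |
|---|---|---|
| $f$ and $g$ | $\sum\lambda_n=\infty$ | $W_\infty(L,0)=\infty$ |
| $\Psi$ and $g$ | $W_\infty(L,0)=\infty$ | $W_\infty(L,0)=\infty$ |
| $\Psi$ and $f$ | $W_\infty(0,\infty)=\infty$ | $W_\infty(L,\infty)=\infty$ |
| $\Psi$ only | $W_\infty(L,\infty)=\infty$ | $W_\infty(L,\infty)=\infty$ |

Only the exact algorithm with two convex terms is insensitive to the order of its steps. Since $W_N$ depends only on the steps and the class parameters, an adaptive rule can monitor it during the run.

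One question is left open. When $W_\infty=\infty$, $P_n$ is unbounded, and there are several minimizers, we have proved convergence of the values but not of the iterates.
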